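# A Short Proof That Universal Knowledge Representation Formalisms Are Recursively Isomorphic

Claude

*Autonomous unpublished manuscript*

## Abstract

How much the choice of a formalism for representing knowledge matters is an old question in AI. Zhang, Jiang and Quan gave a partial answer: over a fixed class of databases and a fixed query language, all universal knowledge representation formalisms are recursively isomorphic. Their proof builds a canonical formalism, establishes a padding lemma and a recursion theorem for it, and passes through injective reductions. We prove the same theorem, under the same assumptions, without these steps. One diagonal argument shows that we can list infinitely many translations of any theory of one universal formalism into another. A greedy pairing turns these lists into an isomorphism. The same pairing gives their theorem on intertranslatable formalisms with the padding property.

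## Introduction

Knowledge can be stored in logical theories, in programs, or in the parameters of a network. To compare such different representations, Zhang, Jiang and Quan (2025) identify a body of knowledge with the answers it gives to queries over databases. A knowledge representation formalism (KRF) is then a decidable language whose expressions denote such bodies of knowledge, with a single semi-decision procedure for query answering. A KRF is universal if every KRF over the same databases and queries can be effectively translated into it. Their main result (their Theorem 3) says that any two universal KRFs differ only by a computable bijective renaming of expressions.

Universality provides translations in both directions, but these need not be injective or surjective. To obtain a bijection, one needs a supply of translations that have not been used yet. The original proof, following Rogers (1958), gets this supply from a canonical KRF and two applications of a recursion theorem. Known proofs of Rogers' theorem that avoid the recursion theorem instead run two constructions in parallel and distinguish cases to see that one of them succeeds.

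We use one construction and treat all theories alike. Regard a program that prints a theory as another name for that theory. These names form a KRF, so they can be translated into any universal KRF. If the programs printing a given theory had only finitely many translations, then one program could look up its own translation in this finite set and print a theory that contradicts what it finds.

This paper contributes a self-contained proof of the isomorphism theorem along these lines, consisting of Lemmas 1 and 2 below. It uses no result of the original paper, no fixed-point theorem and no earlier isomorphism theorem. Lemma 2 also yields the original result on intertranslatable KRFs with padding. The ingredients are classical, and the last section credits them and compares the proofs.

## Conventions and Notations

We write $\mathit{dom}(p)$ for the domain of a partial function $p$, and $[\![X]\!]\in\{0,1\}^*$ for the code of a finite object $X$ under a fixed effective encoding. A function is *recursive* if it is computed by a Turing machine and has a recursive domain. We abbreviate "recursively enumerable" as r.e.

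For $x\in\{0,1\}^*$, let $d(x)$ be the output of the Turing machine with code $x$ on the input $x$. It is undefined if $x$ codes no machine or the computation gives no output. Since there is a universal Turing machine, $d$ is partial recursive.

A *tautology* is a logically valid first-order sentence, and $\vDash$ denotes logical implication. By Gödel's completeness theorem, the set of tautologies and the relation $\vDash$ between sentences are r.e.

## Framework

We recall the framework of Zhang, Jiang and Quan (2025).

**Databases and Queries.** Fix a countably infinite set $\Delta$ of constants. A *renaming* is an injection $\tau:\Delta\to\Delta$. Each predicate symbol is declared either open-world or closed-world.

A *database* is a partial function from the ground atoms of a fixed signature to $\{1,0,-1\}$. It is defined on all closed-world atoms and has a nonnegative value on only finitely many atoms. It is *positive* if it never takes the value $0$. A renaming $\tau$ turns a database $D$ into a database $\tau(D)$, in which closed-world atoms left without a value receive $-1$.

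Let $\mathscr D$ be the class of all databases or the class of positive ones. As in the original paper, databases are given to machines as finite objects, and we take their codes to form a recursive set. The proof of the main theorem never looks inside a database.

**Definition 1.** A *query language* is a recursive class of first-order sentences, over a signature that contains $\Delta$ and no closed-world predicate, which is closed under conjunctions and renamings and has a member that is not a tautology.

From now on, $\mathscr D$ and a query language $\mathscr Q$ are fixed, and all notions are relative to $(\mathscr D,\mathscr Q)$.

**Knowledge Bases.** A knowledge base records which queries follow from which databases.

**Definition 2.** A *knowledge base (KB)* is a set $K\subseteq\mathscr D\times\mathscr Q$ such that, for all $D,D_0\in\mathscr D$ and $\phi,\psi\in\mathscr Q$:

1. $(D,\phi)\in K$ if $\phi$ is a tautology;
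2. $(D,\psi)\in K$ if $(D,\phi)\in K$ and $\phi\vDash\psi$;
3. $(D,\phi\wedge\psi)\in K$ if $(D,\phi)\in K$ and $(D,\psi)\in K$;
4. $(D_0,\phi)\in K$ if $(D,\phi)\in K$ and $D_0$ extends $D$;
5. $(\tau(D),\tau(\phi))\in K$ if $(D,\phi)\in K$ and $\tau$ is a renaming.

We need only two particular KBs:
$$K_{\min}:=\{(D,\phi)\in\mathscr D\times\mathscr Q:\phi\text{ is a tautology}\},\qquad K_{\max}:=\mathscr D\times\mathscr Q .$$

**Proposition 1.** *$K_{\min}$ and $K_{\max}$ are distinct r.e. KBs, and every KB contains $K_{\min}$.*

*Proof.* $K_{\max}$ is a KB by the closure properties of $\mathscr D$ and $\mathscr Q$. So is $K_{\min}$, because consequences, conjunctions and renamings of tautologies are tautologies. The first set is recursive, and the second is r.e. by the completeness theorem. They differ because $\mathscr D$ is nonempty and $\mathscr Q$ contains a non-tautology. The last claim is Property 1. ∎

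**Formalisms.** A formalism gives finite names to KBs.

**Definition 3.** A *knowledge representation formalism (KRF)* is a mapping $\Gamma$ from a recursive set $\mathit{dom}(\Gamma)\subseteq\{0,1\}^*$ to KBs such that the relation $(D,\phi)\in\Gamma(\pi)$ is r.e. in $\pi$, $D$ and $\phi$. The members of $\mathit{dom}(\Gamma)$ are the *theories* of $\Gamma$.

## Universal KRFs

This section proves the main theorem. We start with the notions in its statement.

**Definition 4.** A *reduction* from a KRF $\Gamma$ to a KRF $\Gamma_0$ is a recursive function $p:\mathit{dom}(\Gamma)\to\mathit{dom}(\Gamma_0)$ with $\Gamma_0(p(\pi))=\Gamma(\pi)$ for every theory $\pi$ of $\Gamma$. The two KRFs are *recursively isomorphic* if there is a bijective reduction from one to the other. A KRF is *universal* if every KRF has a reduction to it.

The original paper shows that universal KRFs exist. Our proof does not use this fact, and the appendix gives a brief argument for it.

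In place of injective reductions, we use translations that offer infinitely many choices.

**Definition 5.** A *list reduction* from $\Gamma$ to $\Gamma_0$ assigns to each theory $\pi$ of $\Gamma$ a set $S_\pi\subseteq\mathit{dom}(\Gamma_0)$ such that

1. a single algorithm, given $\pi$, enumerates $S_\pi$;
2. $\Gamma_0(\omega)=\Gamma(\pi)$ for all $\omega\in S_\pi$;
3. $S_\pi$ is infinite.

Where do such lists come from? One application of universality is enough.

**Lemma 1.** *Let $\Gamma$ be a KRF that takes at least two values, and let $\Gamma_0$ be a universal KRF. Then there is a list reduction from $\Gamma$ to $\Gamma_0$.*

*Proof.* For $x\in\{0,1\}^*$, put
$$\Lambda(x):=\begin{cases}\Gamma(d(x))&\text{if $d(x)$ is defined and is a theory of $\Gamma$,}\\ K_{\min}&\text{otherwise.}\end{cases}$$
Every KB contains $K_{\min}$. Hence $(D,\phi)\in\Lambda(x)$ holds iff either $\phi$ is a tautology, or $d(x)$ is a theory of $\Gamma$ and $(D,\phi)\in\Gamma(d(x))$. This condition is r.e., so $\Lambda$ is a KRF. Take a reduction $p$ from $\Lambda$ to $\Gamma_0$, and for each theory $\pi$ of $\Gamma$ let
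$$S_\pi:=\{p(x): d(x)=\pi\}.$$
Condition 1 holds because we can run all the computations $d(x)$ in parallel. Condition 2 holds because $d(x)=\pi$ gives $\Gamma_0(p(x))=\Lambda(x)=\Gamma(\pi)$.

For Condition 3, suppose that $S_\pi$ is finite. Choose a theory $\rho$ with $\Gamma(\rho)\ne\Gamma(\pi)$. As $p$ is total and $S_\pi$ is finite, some Turing machine does the following:

> On input $x$, output $\rho$ if $p(x)\in S_\pi$, and output $\pi$ otherwise.

Let $e$ be its code. If $p(e)\notin S_\pi$, then $d(e)=\pi$, which puts $p(e)$ in $S_\pi$. So $p(e)\in S_\pi$, and therefore $d(e)=\rho$. But then
$$\Gamma_0(p(e))=\Lambda(e)=\Gamma(\rho)\ne\Gamma(\pi),$$
contrary to Condition 2. ∎

The theory $\rho$ and the code $e$ serve only to show that $S_\pi$ is infinite. The algorithm that enumerates $S_\pi$ never has to find them, which is why no effective fixed-point theorem is needed.

**Lemma 2.** *If there are list reductions from a KRF $\Gamma$ to a KRF $\Gamma_0$ and from $\Gamma_0$ to $\Gamma$, then $\Gamma$ and $\Gamma_0$ are recursively isomorphic.*

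*Proof.* Go through the disjoint union of $\mathit{dom}(\Gamma)$ and $\mathit{dom}(\Gamma_0)$ in an effective order. If the current theory has no partner yet, enumerate its list until a theory without a partner appears, and make the two partners. Each search ends, because the list is infinite and only finitely many theories have partners so far.

Every theory thus gets exactly one partner, which belongs to the other KRF and denotes the same KB. The partner of a given theory is computed by running the procedure until it is assigned. So the map sending each theory of $\Gamma$ to its partner is a bijective reduction. ∎

The main theorem follows at once.

**Theorem 1.** *Any two universal KRFs over $(\mathscr D,\mathscr Q)$ are recursively isomorphic.*

*Proof.* By Proposition 1, the mapping $0\mapsto K_{\min}$, $1\mapsto K_{\max}$ is a KRF with two distinct values. It has a reduction to each universal KRF, so each universal KRF takes at least two values. Given two universal KRFs, Lemma 1 therefore provides list reductions in both directions, and Lemma 2 applies. ∎

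## Subrecursive KRFs

For KRFs that need not be universal, the lists can come from a hypothesis instead of Lemma 1.

**Definition 6.** Two KRFs are *equally strong* if each has a reduction to the other. A KRF *admits the padding property* if some algorithm, given a theory, enumerates infinitely many theories of that KRF denoting the same KB.

The following is Theorem 4 of Zhang, Jiang and Quan (2025).

**Theorem 2.** *Any two equally strong KRFs over $(\mathscr D,\mathscr Q)$ that both admit the padding property are recursively isomorphic.*

*Proof.* Applying a reduction and then padding its output gives a list reduction. This works in both directions, so Lemma 2 applies. ∎

## Conclusions and Related Work

The isomorphism theorem for universal KRFs has been derived from one diagonal argument and one greedy pairing. About KBs, the proof uses only that there is a least one, that it is r.e., and that some other r.e. KB exists. Like the original proof, it gives no bound on the running time of the isomorphism.

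The only earlier proof for KRFs that we know is that of Zhang, Jiang and Quan (2025). It constructs a canonical KRF by an explicit task-scheduling procedure, and proves a padding lemma and a recursion theorem for that KRF. It then builds two injective reductions, using the recursion theorem twice for one of them, and merges them by following chains as in Myhill (1955). Lemmas 1 and 2 replace all of these steps. Two classical lines of argument can also be adapted to KRFs, and they are the closer comparisons.

The first is the theory of numberings. In its terms, a universal KRF is a principal numbering of a family with a least member. Such numberings are complete, and equivalent complete numberings are recursively isomorphic (Mal'cev 1963; see also Ershov 1973). So Theorem 1 can be deduced from classical results, but the work is then inside the cited isomorphism theorem. Its usual proof obtains padding from a fixed-point theorem; see Barendregt and Terwijn (2018) for the latter. Our $\Lambda$ is a form of the *completion* of a numbering from this theory (see Badaev, Goncharov and Sorbi 2008). Lemma 1 diagonalizes directly against a reduction of the completion, and so skips the fixed-point theorem and the separate padding step.

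The second line consists of proofs of Rogers' (1958) theorem that use recursively inseparable sets in place of the recursion theorem. One is in Shen and Vereshchagin (2003), and another is outlined in an exercise in Chapter I of Soare (1987); we describe both from memory. They hold the given program fixed and use auxiliary r.e. sets to switch its behavior on or off. Each family of programs obtained in this way is shown to work except for one particular function. Two families are therefore enumerated in parallel, and a case distinction shows that one of them is infinite.

The idea of proving that an r.e. list of translations is infinite, without computing a new member directly, comes from these proofs. So does the greedy form of the back-and-forth argument in Lemma 2. The diagonal machine in Lemma 1 is the one behind Kleene's (1950) inseparable sets. Our simplification is to let the auxiliary computation *print* the theory. Any theory with a different meaning can then serve as $\rho$, and no theory is exceptional. This removes the auxiliary sets, the second family and the case distinction.

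## Appendix: Existence of Universal KRFs

Nothing above depends on this appendix. It shows that Theorem 1 is not vacuous, using the closure idea of Zhang, Jiang and Quan (2025).

Like their construction, it needs database extension and renaming to be effective. That is, the relations "$D_0$ extends $D$" and "$(D_0,\psi)=(\tau(D),\tau(\phi))$ for some renaming $\tau$" must be r.e. Both are decidable under the natural coding, in which a database is a finite table, unlisted closed-world atoms have value $-1$, and unlisted open-world atoms have no value. For the second relation, only finitely many constants matter, and every finite partial injection on $\Delta$ extends to a renaming.

**Proposition 2.** *If database extension and renaming are effective in this sense, then a universal KRF exists.*

*Proof.* For $x\in\{0,1\}^*$, let $W_x$ be the set of pairs in $\mathscr D\times\mathscr Q$ whose codes are accepted by the machine with code $x$. Let $W_x$ be empty if $x$ codes no machine. Read Properties 1–5 of Definition 2 as inference rules, and let $\Theta(x)$ consist of the pairs that have a finite derivation from $W_x$. Then $\Theta(x)$ is a KB. Membership in $W_x$ and the side conditions of the rules are r.e., so a search through derivations shows that $\Theta$ is a KRF.

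Let $\Gamma$ be any KRF. By fixing the argument $\pi$ in a machine for query answering in $\Gamma$, we compute from each theory $\pi$ a code $p(\pi)$ with $W_{p(\pi)}=\Gamma(\pi)$. This set is already closed under the rules, so $\Theta(p(\pi))=\Gamma(\pi)$. Hence $p$ is a reduction from $\Gamma$ to $\Theta$. ∎
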